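# An inertial self-adaptive algorithm for the split common null-point problem in $p$-uniformly convex Banach spaces: strong convergence, residual rates and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable split common null-point problems between a smooth $p$-uniformly convex Banach space $E$ and a reflexive, smooth, strictly convex Banach space $F$. We give an inertial self-adaptive algorithm that converges strongly. It uses neither the operator norm nor a smoothness constant, and it needs neither summable inertial terms nor a weakly continuous duality mapping. Let the modulus of smoothness of $F$ have power type $s\in[1,2]$, where $s=1$ is no restriction. With resolvent parameters $\min\{n,K\}^{p-1}$ in $F$, the residual of the averaged iterate is $o(n^{-1/p}\min\{n,K\}^{-(1-1/s)})$. In the worst case over this class of spaces and problems, the exponents are optimal among deterministic methods if the resolvent parameters are unrestricted. They are optimal for every $K$ if $s<p/(p-1)$ or $p=2$.

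**Mathematics Subject Classification:** 47H05; 47J25; 46B20; 90C60

**Keywords:** Split common null-point problem; $p$-uniformly convex Banach space; Self-adaptive algorithm; Strong convergence; Oracle complexity

## 1 Introduction

Let $E,F$ be real Banach spaces, let $A:E\to2^{E^*}$ and $B:F\to2^{F^*}$ be maximal monotone, and let $T:E\to F$ be bounded and linear. The *split common null-point problem* asks for a point of
$$\Omega:=A^{-1}0\cap T^{-1}(B^{-1}0).\tag{1.1}$$
Split feasibility problems and linear operator equations have this form. We write $R_\lambda$ for the resolvent of $A$ and $Q_\mu$ for the metric resolvent of $B$.

In Hilbert spaces, Byrne et al. [5] obtained weak convergence of
$$x_{n+1}=R_\lambda\big(x_n-\tau T^*(I-Q_\mu)Tx_n\big),\qquad 0<\tau<2/\|T\|^2.$$
Alofi et al. [1] and Suantai et al. [27] gave strongly convergent Banach-space versions, based on Halpern's anchoring [9]. Their step sizes depend on $\|T\|$. Tang [29] combined the self-adaptive steps of López et al. [15] with the inertia of Alvarez and Attouch [2], for a Hilbert space $E$.

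Promkam, Sunthrayuth, Kesornprom and Tanprayoon [25] let $E$ be $p$-uniformly convex and uniformly smooth, and $F$ uniformly convex and smooth. Their first scheme is
$$\begin{cases}J_p^Eu_n=J_p^Ex_n+\theta_n(J_p^Ex_n-J_p^Ex_{n-1}),\\ J_p^Ey_n=J_p^Eu_n-\tau_nT^*J_p^F(I-Q_{\mu_n})Tu_n,\\ J_p^Ex_{n+1}=(1-\alpha_n)J_p^Eu_n+\alpha_nJ_p^ER_{\tau_n}y_n.\end{cases}\tag{1.2}$$
Their main result [25, Theorem 3.6] gives weak convergence without knowledge of $\|T\|$. It requires summable inertial terms and the smoothness constant of $E^*$, and it gives no rate. It also requires $J_p^E$ to be weakly sequentially continuous, which excludes $L_a[0,1]$ for $a\ne2$ [22].

Strong convergence with self-adaptive steps is known for related Halpern and shrinking projection methods [21, 28]. To our knowledge, these Banach-space results give no optimal rate for the residual
$$\operatorname{res}(x):=\|x-R_1x\|+\|Tx-Q_1Tx\|,\tag{1.3}$$
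which vanishes exactly on $\Omega$.

Rates are known for neighbouring problems. For one nonexpansive mapping in a Hilbert space, the optimal residual has order $1/n$ [12, 23]. Hohage and Homann [10] extended the method of Chambolle and Pock [6], with its $O(1/n)$ duality gap, to convex minimization with $E$ 2-uniformly convex and $F$ 2-uniformly smooth. Malitsky [16] obtained $O(1/n)$ feasibility bounds for that method under linear constraints in Euclidean spaces. For split feasibility with $s$-uniformly smooth $F$, the exponent $1+1/p-1/s$ can be obtained by applying the accelerated methods of [3, 18] to a power of the distance function. That argument needs an objective function, which a general monotone operator does not provide.

Our contributions are the following.

1. We replace (1.2) by an algorithm built from the same operations. It converges strongly whenever $\Omega\neq\emptyset$, $E$ is smooth and $p$-uniformly convex, and $F$ is reflexive, smooth and strictly convex (Theorem 3.5). This covers every problem in [25, Theorem 3.6]. Weak continuity of the duality mapping, uniform smoothness of $E$, uniform convexity of $F$ and the summability rule are all dropped.

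2. Under the same assumptions, its averaged iterates satisfy $\operatorname{res}(x_n)=o(n^{-1/p})$. If $F$ is $s$-uniformly smooth and $\mu_n=\min\{n,K\}^{p-1}$, then
$$\operatorname{res}(x_n)=o\big(n^{-1/p}\min\{n,K\}^{-(1-1/s)}\big)$$
(Theorem 3.6). The operators are arbitrary maximal monotone operators, and the algorithm does not know $s$.

3. We prove lower bounds for all deterministic methods, in the worst case over the class of spaces (Theorem 4.4). They match the uniform upper bound for all $p,s$ when the resolvent parameters are unrestricted. They match for every $K$ when $s<p/(p-1)$ or $p=2$. In that range, no form of inertia improves the order $n^{-1/p}$ under a fixed bound on $\mu_n$.

Section 2 collects the tools, and Section 3 analyses the algorithm. Section 4 constructs the worst-case problems. Section 5 records what remains open.

## 2 Preliminaries

Throughout, $2\le p<\infty$ and $1/p+1/q=1$. The moduli of convexity and smoothness of a Banach space $X$ are
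$$\delta_X(\epsilon)=\inf\Big\{1-\tfrac12\|x+y\|:\|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\Big\},$$
$$\rho_X(t)=\sup\Big\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\|x\|=\|y\|=1\Big\}.$$
The space is *$p$-uniformly convex* if $\delta_X(\epsilon)\ge c\epsilon^p$ for some $c>0$. Such a space is reflexive and strictly convex. We shall use the condition
$$\rho_F(t)\le\kappa t^s\quad(t>0),\qquad s\in[1,2].\tag{2.1}$$
For $s>1$ this is *$s$-uniform smoothness*. For $s=\kappa=1$ it holds in every Banach space.

Let $X$ be reflexive, smooth and strictly convex, and put $h(x)=\|x\|^p/p$. The duality mapping $J_p^X=\nabla h$ is a bijection onto $X^*$ with inverse $J_q^{X^*}$. It satisfies $\langle x,J_p^Xx\rangle=\|x\|^p$ and $\|J_p^Xx\|=\|x\|^{p-1}$ [7]. The Bregman distance is
$$D_X(x,y)=h(x)-h(y)-\langle x-y,J_p^Xy\rangle=\tfrac1p\|x\|^p+\tfrac1q\|y\|^p-\langle x,J_p^Xy\rangle.$$
We abbreviate $J=J_p^E$, $j=J_p^F$ and $D=D_E$. Expanding the definition gives
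$$\langle z-x,Jw-Jz\rangle=D(x,w)-D(x,z)-D(z,w).\tag{2.2}$$
If $E$ is smooth and $p$-uniformly convex, there is $c_E>0$ such that [26, 30]
$$c_E\|x-y\|^p\le D(x,y)\le\langle x-y,Jx-Jy\rangle.\tag{2.3}$$
For a nonempty closed convex set $\Omega\subset E$, the *Bregman projection* $v=\Pi_\Omega u$ is the minimizer of $D(\cdot,u)$ on $\Omega$. It satisfies
$$\langle w-v,Ju-Jv\rangle\le0\qquad(w\in\Omega).\tag{2.4}$$

In reflexive, smooth, strictly convex spaces, the resolvents of maximal monotone operators are everywhere defined and single valued [7]. They are characterized by
$$z=R_\lambda x\iff Jx-Jz\in\lambda Az,\qquad y=Q_\mu w\iff j(w-y)\in\mu By.$$
The set (1.1) is closed and convex. Monotonicity and (2.2) give
$$D(v,R_\lambda x)+D(R_\lambda x,x)\le D(v,x)\qquad(v\in A^{-1}0).\tag{2.5}$$

The next lemma is a relative-error form of an inequality used in universal gradient methods [3, 20].

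**Lemma 2.1.** *Let $F$ be reflexive, smooth and strictly convex, and assume (2.1). There is $C_F>0$, depending only on $p,s,\kappa$, such that*
$$D_F(a,b)\le\frac{h(a)}{2K}+C_FK^{p/s-1}\|a-b\|^p\qquad(a,b\in F,\ K\ge1).$$

*Proof.* Put $e=a-b$. By convexity, $D_F(a,b)\le h(b+e)+h(b-e)-2h(b)$. If $\|e\|\ge\|b\|$, this is at most $2^p\|e\|^p$.

Suppose $\|e\|<\|b\|=1$, and write $\|b\pm e\|=1+t_\pm$. Then $|t_\pm|\le\|e\|$ and $t_++t_-\le2\kappa\|e\|^s$. Since $((1+t)^p-1)/p\le t+C_pt^2$ on $[-1,1]$, we get $D_F(a,b)\le2(\kappa+C_p)\|e\|^s$.

By homogeneity and $\|b\|\le\|a\|+\|e\|$, in all cases
$$D_F(a,b)\le C\big(\|a\|^{p-s}\|e\|^s+\|e\|^p\big),\qquad C=C(p,s,\kappa).$$
If $2pKC\|e\|^s\le\|a\|^s$, then $C\|a\|^{p-s}\|e\|^s\le h(a)/(2K)$. Otherwise this term is at most $C(2pKC)^{p/s-1}\|e\|^p$. ∎

## 3 Main results

We make the following assumptions.

- **(A1)** $E$ is smooth and $p$-uniformly convex, and $F$ is reflexive, smooth and strictly convex.
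- **(A2)** $A:E\to2^{E^*}$ and $B:F\to2^{F^*}$ are maximal monotone.
- **(A3)** $T:E\to F$ is bounded, linear and nonzero.
- **(A4)** $\Omega\ne\emptyset$.

One sequence controls both the inertia and the resolvent parameters.

- **(C1)** $K_1=1$, $\{K_n\}$ is nondecreasing, and $\{K_n/n\}$ is nonincreasing.

Thus $1\le K_n\le n$. The main example is $K_n=\min\{n,K\}$ with $1\le K\le\infty$. For $n\ge1$ put
$$\theta_n=1-\frac1{K_n},\quad\mu_n=K_n^{p-1},\quad\alpha_n=\frac1{n+1},\quad\omega_n=n^p,\quad W_n=\sum_{k=1}^n\omega_k.$$

**Algorithm 1** (Inertial self-adaptive algorithm with residual memory)

**Step 0.** Choose $u\in E$ and $\tau_0>0$. Set $z_0=u$, $S_0=0\in F$ and $\theta_0=0$. For $n=1,2,\dots$, carry out Steps 1–3.

**Step 1.** Compute
$$w_n=Tz_{n-1}+\theta_{n-1}S_{n-1},\qquad y_n=Q_{\mu_n}w_n,\qquad d_n=w_n-y_n.$$

**Step 2.** Let $\tau_n$ be the first of $\tau_{n-1},\tau_{n-1}/2,\tau_{n-1}/4,\dots$ for which
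$$\begin{cases}\lambda_n=\tau_n\mu_n,\\ z_n=R_{\lambda_n}J^{-1}\big(\alpha_nJu+(1-\alpha_n)Jz_{n-1}-\tau_nT^*jd_n\big),\\ S_n=d_n+T(z_n-z_{n-1})\end{cases}$$
satisfy
$$\tau_nD_F(S_n,d_n)\le\delta_n:=\frac14D(z_n,z_{n-1})+\frac{\tau_n}{2K_n}h(S_n).\tag{3.1}$$

**Step 3.** Output the running average $x_n=W_n^{-1}\sum_{k=1}^n\omega_kz_k$.

**Remark 3.1.** Step 1 can be written as
$$w_{n+1}=T\big(z_n+\theta_n(z_n-z_{n-1})\big)+\theta_nd_n.$$
The inertial point is thus corrected by the previous residual, and $\theta_n$ may tend to $1$. This is a damped form of the primal-dual update in [6, 10, 16]. The anchor $u$ is Halpern's device [9], and backtracking without an operator norm appears in [17, 20]. The damping supplies the second term of $\delta_n$, which absorbs the error in Lemma 2.1.

**Lemma 3.2.** *Step 2 always terminates. For any $s,\kappa$ satisfying (2.1), put $\tau_*=\min\{\tau_0,c_E/(8C_F\|T\|^p)\}$. Then*
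$$\tau_n\ge\tau_*K_n^{1-p/s},\qquad\lambda_n\ge\tau_*K_n^{p(1-1/s)}.\tag{3.2}$$
*The first $n$ iterations reject at most $\log_2(\tau_0/\tau_*)+(p/s-1)\log_2K_n$ trial steps in total.*

*Proof.* We have $\|S_n-d_n\|\le\|T\|\|z_n-z_{n-1}\|$. By Lemma 2.1 and (2.3), every trial value not exceeding $c_EK_n^{1-p/s}/(4C_F\|T\|^p)$ passes (3.1). Since $s=1$ is always available, Step 2 terminates.

Either $\tau_n=\tau_{n-1}$ or $2\tau_n$ was rejected. As $K_n^{1-p/s}$ is nonincreasing, (3.2) follows by induction. The number of rejections is $\log_2(\tau_0/\tau_n)$. ∎

The definitions of the resolvents give
$$b_n:=\frac{jd_n}{\mu_n}\in By_n,\qquad a_n:=\frac{\alpha_nJu+(1-\alpha_n)Jz_{n-1}-Jz_n}{\lambda_n}-T^*b_n\in Az_n.$$
For $x\in E$, define
$$G_n(x)=\langle z_n-x,a_n\rangle+\langle y_n-Tx,b_n\rangle,\qquad V_n(x)=D(x,z_n)+\theta_n\tau_nh(S_n).$$

**Lemma 3.3.** *For all $x\in E$ and $n\ge1$,*
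$$\lambda_nG_n(x)+V_n(x)+\delta_n\le(1-\alpha_n)V_{n-1}(x)+\alpha_n\big(D(x,u)-D(z_n,u)\big).\tag{3.3}$$

*Proof.* Applying (2.2) twice, we obtain
$$\begin{aligned}\lambda_nG_n(x)={}&(1-\alpha_n)\big(D(x,z_{n-1})-D(z_n,z_{n-1})\big)-D(x,z_n)\\&+\alpha_n\big(D(x,u)-D(z_n,u)\big)-\tau_n\langle Tz_n-y_n,jd_n\rangle.\end{aligned}\tag{3.4}$$
Steps 1 and 2 give
$$Tz_n-y_n=S_n-\theta_{n-1}S_{n-1}.\tag{3.5}$$
Hence
$$\langle Tz_n-y_n,jd_n\rangle=h(S_n)-\theta_{n-1}^ph(S_{n-1})-D_F(S_n,d_n)+D_F(\theta_{n-1}S_{n-1},d_n).$$
Since $p\ge2$ and $\theta_{n-1}\le1-\alpha_n$, we have $\theta_{n-1}^p\le(1-\alpha_n)\theta_{n-1}$. Together with (3.1) and $\tau_n\le\tau_{n-1}$, this yields
$$\tau_n\langle Tz_n-y_n,jd_n\rangle\ge\tau_nh(S_n)-\delta_n-(1-\alpha_n)\theta_{n-1}\tau_{n-1}h(S_{n-1}).$$
Because $1-\alpha_n\ge1/2$, we also have
$$(1-\alpha_n)D(z_n,z_{n-1})+\tau_nh(S_n)\ge2\delta_n+\theta_n\tau_nh(S_n).$$
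Substituting the last two inequalities into (3.4) proves (3.3). ∎

From now on, let $v=\Pi_\Omega u$. Monotonicity gives $G_n(v)\ge0$. Since $V_0(v)=D(v,u)$, induction in (3.3) shows that
$$c_E\|z_n-v\|^p+\theta_n\tau_nh(S_n)\le V_n(v)\le D(v,u).\tag{3.6}$$
In particular, $\{z_n\}$ and $\{x_n\}$ are bounded.

Put $c_0=0$, $c_n=\omega_n/\lambda_n$ and $\gamma_n=c_n/W_n$. The sequence $c_n/n=(n/K_n)^{p-1}/\tau_n$ is nondecreasing, so $c_n$ increases to infinity. Since $W_n\ge n^{p+1}/(p+1)$, Lemma 3.2 gives
$$\gamma_n\le\frac{p+1}{n\lambda_n}\to0.\tag{3.7}$$
Define
$$\Gamma_n(x)=\sum_{k=1}^n\frac{c_k-c_{k-1}}{c_n}V_{k-1}(x)+\frac1n\sum_{k=1}^n|D(x,u)-D(z_k,u)|.$$
By (3.6), the functions $\Gamma_n$ are bounded and Lipschitz on bounded sets, uniformly in $n$.

**Lemma 3.4.** *Let $\varepsilon_n=(\gamma_n\Gamma_n(v))^{1/p}$. There is a constant $C_p$, depending only on $p$, such that whenever $a\in Ax$ and $b\in By$,*
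$$\langle x_n-x,a\rangle+\langle Tx_n-y,b\rangle\le\gamma_n\Gamma_n(x)+C_p\big(\varepsilon_n\|b\|+\varepsilon_n^{p-1}\|y-Tx\|\big).\tag{3.8}$$

*Proof.* In (3.3) with index $k$, bound $(1-\alpha_k)V_{k-1}(x)$ by $V_{k-1}(x)$. Multiply by $c_k$ and sum over $k\le n$. Since $c_k\alpha_k\le c_n/n$, we get
$$\frac1{W_n}\sum_{k=1}^n\big(\omega_kG_k(x)+c_k\delta_k\big)+\gamma_nV_n(x)\le\gamma_n\Gamma_n(x).\tag{3.9}$$
Taking $x=v$ gives
$$\frac1{W_n}\sum_{k=1}^nc_k\delta_k\le\varepsilon_n^p,\qquad\gamma_nV_n(v)\le\varepsilon_n^p.\tag{3.10}$$
By (3.1), $c_k\delta_k$ dominates both $\omega_k\|S_k\|^p/(2pK_k^p)$ and $\omega_kD_F(S_k,d_k)/K_k^p$. Therefore
$$\sum_{k=1}^n\frac{\omega_k}{W_n}\frac{\|S_k\|^p}{K_k^p}\le2p\,\varepsilon_n^p,\qquad\sum_{k=1}^n\frac{\omega_k}{W_n}\frac{D_F(S_k,d_k)}{K_k^p}\le\varepsilon_n^p.\tag{3.11}$$
Let $\bar y_n$ and $\bar b_n$ be the averages of $y_k$ and $b_k$ with the weights $\omega_k/W_n$.

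We first estimate $\bar b_n$. If $\|d\|\ge4\|S\|$, then $D_F(S,d)\ge\|d\|^p/q-\|S\|\|d\|^{p-1}\ge\|d\|^p/4$. So in all cases
$$\|d\|^p\le4^p\|S\|^p+4D_F(S,d).$$
Since $\|b_k\|^q=\|d_k\|^p/K_k^p$, Jensen's inequality and (3.11) give
$$\|\bar b_n\|\le C_p\varepsilon_n^{p-1}.\tag{3.12}$$

Next, (3.5) and summation by parts give
$$Tx_n-\bar y_n=\frac1{W_n}\sum_{k=1}^n(\omega_k-\theta_k\omega_{k+1})S_k+\frac{\omega_{n+1}}{W_n}\theta_nS_n.$$
We have $\omega_{k+1}-\omega_k\le(2^p-1)\omega_k/k$ and $K_k\le k$, so $|\omega_k-\theta_k\omega_{k+1}|\le2^p\omega_k/K_k$. By Jensen's inequality and (3.11), the first term has norm at most $2^p(2p)^{1/p}\varepsilon_n$. For the second term, $\omega_{n+1}\le2^p\omega_n$, and (3.10) gives
$$\Big\|\frac{\omega_n}{W_n}\theta_nS_n\Big\|^p\le\Big(\frac{\omega_n}{W_n}\Big)^p\frac{pV_n(v)}{\tau_n}=p\Big(\frac{K_n\omega_n}{W_n}\Big)^{p-1}\gamma_nV_n(v)\le p(p+1)^{p-1}\varepsilon_n^p.$$
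Thus
$$\|Tx_n-\bar y_n\|\le C_p\varepsilon_n.\tag{3.13}$$

Finally, monotonicity of $A$ and $B$ gives
$$G_k(x)\ge\langle z_k-x,a\rangle+\langle y_k-y,b\rangle+\langle y-Tx,b_k\rangle.$$
Averaging and using (3.9), we find
$$\langle x_n-x,a\rangle+\langle\bar y_n-y,b\rangle+\langle y-Tx,\bar b_n\rangle\le\gamma_n\Gamma_n(x).$$
Now (3.12) and (3.13) imply (3.8). ∎

**Theorem 3.5.** *Under (A1)–(A4) and (C1), the sequences $\{z_n\}$ and $\{x_n\}$ of Algorithm 1 converge strongly to $v=\Pi_\Omega u$. Moreover, $V_n(v)\to0$.*

*Proof.* Let $w$ be the weak limit of a subsequence of $\{x_n\}$. By (3.7) and (3.8),
$$\langle w-x,a\rangle+\langle Tw-y,b\rangle\le0\qquad(a\in Ax,\ b\in By).$$
Taking $(y,b)=(Tv,0)$ and using maximality of $A$ gives $0\in Aw$. Taking $(x,a)=(v,0)$ gives $0\in BTw$. Hence $w\in\Omega$.

Put $\ell(z)=\langle z-v,Ju-Jv\rangle$. Reflexivity, boundedness of $\{x_n\}$ and (2.4) now give $\limsup_n\ell(x_n)\le0$.

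Fix $\epsilon>0$, and set $t_0=0$ and $t_k=W_k(\ell(x_k)-\epsilon)$. Since $\ell$ is affine,
$$\sum_{k=1}^n(\ell(z_k)-\epsilon)=\sum_{k=1}^n\frac{t_k-t_{k-1}}{\omega_k}=\frac{t_n}{\omega_n}+\sum_{k=1}^{n-1}\Big(\frac1{\omega_k}-\frac1{\omega_{k+1}}\Big)t_k.$$
The right side is bounded above, because $t_k\le0$ for large $k$. As $\epsilon$ is arbitrary, $\limsup_nn^{-1}\sum_{k\le n}\ell(z_k)\le0$.

By (2.2), $D(v,u)-D(z_k,u)=\ell(z_k)-D(z_k,v)\le\ell(z_k)$. Hence (3.3) gives $(k+1)V_k(v)\le kV_{k-1}(v)+\ell(z_k)$, and so
$$(n+1)V_n(v)\le D(v,u)+\sum_{k=1}^n\ell(z_k).$$
It follows that $V_n(v)\to0$. By (3.6), $z_n\to v$, and the averages $x_n$ have the same limit. ∎

**Theorem 3.6.** *Assume (A1)–(A4) and (C1). There is a constant $C$, depending only on $p$, $c_E$ and upper bounds for $\|T\|,\|u\|,\|v\|$, such that*
$$\operatorname{res}(x_n)\le C(n\lambda_n)^{-1/p}\quad(n\ge1),\qquad(n\lambda_n)^{1/p}\operatorname{res}(x_n)\to0.\tag{3.14}$$
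*Consequently, for every $s\in[1,2]$ for which (2.1) holds,*
$$\operatorname{res}(x_n)\le\frac{C\tau_*^{-1/p}}{n^{1/p}K_n^{1-1/s}}\qquad\text{and}\qquad\operatorname{res}(x_n)=o\Big(\frac1{n^{1/p}K_n^{1-1/s}}\Big).\tag{3.15}$$
*In particular, the residual is always $o(n^{-1/p})$. For $K_n=n$ it is $o(n^{-(1+1/p-1/s)})$.*

*Proof.* Put $x_n'=R_1x_n$, $y_n'=Q_1Tx_n$, $e_1=\|x_n-x_n'\|$ and $e_2=\|Tx_n-y_n'\|$. Apply (3.8) with $Jx_n-Jx_n'\in Ax_n'$ and $j(Tx_n-y_n')\in By_n'$. By (2.3),
$$c_Ee_1^p+e_2^p\le\gamma_n\Gamma_n(x_n')+C_p\varepsilon_ne_2^{p-1}+C_p\varepsilon_n^{p-1}(e_2+\|T\|e_1).$$
By Young's inequality, the last two terms together are at most $\frac12(c_Ee_1^p+e_2^p)+C'\varepsilon_n^p$. With (3.7), this gives
$$\operatorname{res}(x_n)^p\le\frac{C''}{n\lambda_n}\big(\Gamma_n(x_n')+\Gamma_n(v)\big).\tag{3.16}$$
Here $C'$ and $C''$ depend only on $p$, $c_E$ and a bound for $\|T\|$.

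By (3.6), (2.3) and (2.5), the points $z_n,x_n,x_n'$ are bounded in terms of $p,c_E,\|u\|,\|v\|$. The same then holds for $\Gamma_n(x_n')$ and $\Gamma_n(v)$. This proves the first part of (3.14).

By Theorem 3.5, $V_k(v)\to0$ and $D(z_k,u)\to D(v,u)$. Since $c_n\to\infty$, both averages defining $\Gamma_n(v)$ tend to zero. Also $c_E\|v-x_n'\|^p\le D(v,x_n)\to0$, so the uniform Lipschitz property gives $\Gamma_n(x_n')\to0$. Thus (3.16) proves the second part of (3.14). Finally, (3.15) follows from (3.2). ∎

If $A$ and $B$ are the normal cones of nonempty closed convex sets $C_0\subset E$ and $Q_0\subset F$, then $R_\lambda=\Pi_{C_0}$, and $Q_\mu$ is the metric projection onto $Q_0$. Large resolvent parameters then cost nothing.

**Corollary 3.7.** *In this setting, assume (A1), (A3), (2.1) and $\Omega=C_0\cap T^{-1}Q_0\ne\emptyset$. With $K_n=n$, Algorithm 1 produces points $x_n\in C_0$ such that*
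$$x_n\to\Pi_\Omega u,\qquad\operatorname{dist}(Tx_n,Q_0)=o\big(n^{-(1+1/p-1/s)}\big).$$

**Remark 3.8.** Theorems 3.5 and 3.6 apply to $E=L_a$ and $F=L_b$ for all $1<a,b<\infty$, with $p=\max\{a,2\}$ and $s=\min\{b,2\}$. If $a\le2\le b$ and $K_n=n$, the residual is $o(1/n)$ for every solvable problem (1.1).

## 4 Worst-case problems and optimality

Let $\mathcal P(p,s)$ be the class of problems satisfying (A1)–(A4), normalized by
$$D(x,y)\ge\frac{2^{1-p}}p\|x-y\|^p,\qquad\rho_F(t)\le t^s,\qquad\|T\|\le1,\qquad\min_{v\in\Omega}\|v\|\le1.$$
Fix an integer $N\ge1$ and $K\in[1,\infty]$. An *$(N,K)$-method* is a deterministic procedure that knows $E$ and $F$, makes at most $N$ adaptive evaluations of
$$T,\qquad T^*,\qquad R_\lambda\ \ (\lambda>0),\qquad Q_\mu\ \ (0<\mu\le K^{p-1})$$
at arbitrary points, and returns a point $x\in E$. All other computation is free. Let $\mathcal M(N,K)$ be the infimum, over these methods, of the supremum of $\operatorname{res}(x)$ over $\mathcal P(p,s)$.

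Our examples use norms that satisfy Clarkson's inequality
$$\Big\|\frac{x+y}2\Big\|^r+\Big\|\frac{x-y}2\Big\|^r\le\frac{\|x\|^r+\|y\|^r}2,\qquad r\ge2,\tag{4.1}$$
as the norm of $\ell_r$ does. Two consequences place the examples in $\mathcal P(p,s)$.

- If a smooth space $E$ satisfies (4.1) with $r=p$, then $D(x,y)\ge2^{1-p}\|x-y\|^p/p$. This follows from $h(\frac{x+y}2)\ge h(y)+\frac12\langle x-y,Jy\rangle$.
- If $X$ satisfies (4.1), then $\delta_X(\epsilon)\ge(\epsilon/2)^r/r$. Lindenstrauss's formula $\rho_{X^*}(t)=\sup_{0\le\epsilon\le2}(t\epsilon/2-\delta_X(\epsilon))$ [13] then gives $\rho_{X^*}(t)\le t^s/s$, where $1/r+1/s=1$.

The following norms are real interpolation norms of Lions–Peetre type [14]. Uniform convexity of interpolation spaces goes back to Beauzamy [4]. We prove the properties that we need.

**Lemma 4.1.** *Let $H$ be a real Hilbert space, and let $U\subset H$ be closed, bounded, convex and symmetric, with nonempty interior. Put $\Phi_2(x)=\|x\|_H^2$ and*
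$$\Phi_r(x)=(r-2)\int_0^\infty t^{r-3}\operatorname{dist}_H(x,tU)^2\,dt\qquad(r>2).$$
*Then $|x|_r=\Phi_r(x)^{1/r}$ is an equivalent smooth norm satisfying (4.1), and $\Phi_r(x)\le\|x\|_H^2$ for $x\in U$. For $r>2$,*
$$\nabla\Phi_r(x)=2(r-2)\int_0^\infty t^{r-3}(x-P_{tU}x)\,dt,\tag{4.2}$$
*where $P_{tU}$ is the metric projection in $H$.*

*Proof.* The case $r=2$ is clear, so let $r>2$. The function $\Phi_r$ is convex, even and homogeneous of degree $r$. Since $U$ lies between two balls centred at $0$, $\Phi_r$ is comparable to $\|\cdot\|_H^r$. Hence $|\cdot|_r$ is an equivalent norm.

The squared distance to $tU$ has the 2-Lipschitz gradient $2(I-P_{tU})$. For $x$ in a bounded set, the integrand vanishes for large $t$. We may therefore differentiate under the integral, which gives (4.2) and smoothness. If $x\in U$, the distance is zero for $t\ge1$ and at most $\|x\|_H$ otherwise. This gives $\Phi_r(x)\le\|x\|_H^2$.

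The points $\frac12(P_{tU}x\pm P_{tU}y)$ belong to $tU$. By the parallelogram law,
$$\operatorname{dist}\Big(\frac{x+y}2,tU\Big)^2+\operatorname{dist}\Big(\frac{x-y}2,tU\Big)^2\le\frac{\operatorname{dist}(x,tU)^2+\operatorname{dist}(y,tU)^2}2.$$
Integration gives (4.1). ∎

The first problem is a linear equation. It places a bidiagonal chain, familiar from Hilbert-space lower bounds (compare [19]), along a hidden branch of a tree. Interpolation with a space of bounded variation is in the spirit of Pisier and Xu [24]. The spaces in this example are nonseparable.

**Proposition 4.2.** *For all $p\ge2$, $s\in[1,2]$ and $K\in[1,\infty]$,*
$$\mathcal M(N,K)\ge\tfrac18(N+2)^{-(1+1/p-1/s)}.$$

*Proof.* Since $\mathcal P(p,s)\subset\mathcal P(p,1)$, the case $s=1$ follows by letting $s\downarrow1$. Assume $s>1$, and put $r=s/(s-1)$ and $M=N+2$.

*The spaces.* Let $\mathcal T$ be the set of sequences in $[0,1]$ of length between $1$ and $M$, and let $H=\ell_2(\mathcal T)$. For $\pi\in\mathcal T$, let $\chi_\pi$ be the indicator function of the nonempty initial segments of $\pi$. Let $U$ be the closed convex hull of the unit ball of $H$ and all $\pm\chi_\pi$. It is bounded, because $\|\chi_\pi\|_H^2\le M$. Set
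$$E=(H,|\cdot|_p),\qquad F=(H,|\cdot|_r)^*,$$
so that $F^*=(H,|\cdot|_r)$. By Lemma 4.1, $|\chi_\pi|_p\le M^{1/p}$ and $|\chi_\pi|_r\le M^{1/r}$.

Let $\|x\|_U$ be the Minkowski functional of $U$. As $U$ contains the unit ball, $\operatorname{dist}(x,tU)\ge\|x\|_U-t$. Integrating over $t\le\|x\|_U/2$ gives $\|x\|_U\le2|x|_r$; for $r=2$ this is immediate. Likewise, $\|x\|_U\le2|x|_p$.

*The problem.* Let $\pi$ have length $M$, with $\pi_1=0$. For $x\in H$ write $x[i]=x(\pi_1,\dots,\pi_i)$ and $x[0]=0$. Define
$$\langle Tx,b\rangle=\frac18\sum_{i=1}^M(x[i]-x[i-1])\,b[i]\qquad(x\in E,\ b\in F^*).$$
The sum has modulus at most $2$ when $x$ and $b$ lie in the unit ball of $H$. For any $\pi'\in\mathcal T$, the sequence $(\chi_{\pi'}[i])_{i\ge1}$ consists of ones followed by zeros. Hence the sum has modulus at most $2\|b\|_\infty$ when $x=\chi_{\pi'}$. When $b=\chi_{\pi'}$, it telescopes and has modulus at most $\|x\|_\infty$. So the sum is bounded by $2$ on $U\times U$, which gives $\|T\|\le1$.

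Put $v=M^{-1/p}\chi_\pi$ and $y=Tv$. Let $A=0$, and let $B$ be the normal cone of $\{y\}$. This problem belongs to $\mathcal P(p,s)$. We have $R_\lambda=I$ and $Q_\mu\equiv y$. Since $\langle y,b\rangle=M^{-1/p}b[1]/8$, the resolvents do not depend on $\pi_2,\dots,\pi_M$.

*Choice of the branch.* We may assume that the method makes exactly $N$ calls to $T$ or $T^*$. The argument of the $k$th call has countable support. Choose $\pi_{k+1}$ different from every entry of every sequence in this support. Then the argument has zero coordinates $[i]$ for all $i\ge k+1$. The answer therefore depends only on $\pi_1,\dots,\pi_{k+1}$, and it remains valid for every continuation of the branch.

Choose $\pi_M$ in the same way from the output $x$, so that $x[M]=0$. Then
$$M^{1/r}\|y-Tx\|\ge\langle y-Tx,\chi_\pi\rangle=\tfrac18(M^{-1/p}-x[M])=\tfrac18M^{-1/p}.$$
Since $\operatorname{res}(x)=\|Tx-y\|$, the proof is complete. ∎

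The second problem is finite dimensional, and its difficulty lies entirely in $B$. We reveal the largest unused coordinate at each call, as in the lower bounds of [8]. Those bounds concern local first-order oracles. A resolvent is not local, so we design a monotone term that keeps it from exposing further coordinates.

**Proposition 4.3.** *Let $s\in(1,2]$ and $1\le K<\infty$. Put $\Lambda=1$ if $p=s=2$, and $\Lambda=2\big(\sum_{k=1}^{N+1}k^{-q/s}\big)^{1/q}$ otherwise. Then*
$$\mathcal M(N,K)\ge\frac1{2p\Lambda}(N+1)^{-1/p}K^{-(1-1/s)}.$$

*Proof.* Put $M=N+1$, $r=s/(s-1)$ and
$$\eta=K^{-1/r},\qquad\xi=2(p-1)\eta^{-q},\qquad\beta=M^{-1/p}/\Lambda.$$

*The spaces.* Apply Lemma 4.1 in $\mathbb R^M$, with $U$ the unit ball of $\ell_1^M$. Let $E=\ell_p^M$. Let $F$ be the dual of $F^*=\mathbb R^M\times\mathbb R$, where
$$\|(g,t)\|_{F^*}^r=\Phi_r(g)+|t|^r.$$
This norm is smooth and satisfies (4.1). Define $Tx=(x/\Lambda,0)$.

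Suppose that $k$ coordinates of $g$ have modulus at least $a$. Then $\operatorname{dist}(g,tU)\ge a\sqrt k/2$ for $t\le ka/2$, and so $\Phi_r(g)\ge2^{-r}k^{r-1}a^r$. Thus the $k$th largest modulus of a coordinate of $g$ is at most $2k^{-1/s}|g|_r$. It follows that $\|g\|_q\le\Lambda|g|_r$; for $p=s=2$ this is an equality. Hence $\|T\|\le1$.

*The operators.* Let $f_1,\dots,f_M$ be a signed permutation of the standard basis, to be chosen later. Set $v=-M^{-1/p}\sum_if_i$, so that $\|v\|_p=1$. For $g\in\mathbb R_+^M$ define
$$L_i=(f_i,1/\eta)\in F^*,\qquad Lg=\sum_ig_iL_i,\qquad\Psi_i(g)=\Big(\sum_{l<i}g_l+\frac{g_i}2\Big)^{q-1}.$$

We claim that $\Psi$ is monotone. By continuity, it suffices to consider $g,\tilde g$ with positive coordinates. Put $m_i=\sum_{l<i}g_l+g_i/2$, define $\tilde m_i$ likewise, and let $\Delta_i=\sum_{l\le i}(g_l-\tilde g_l)$. The numbers
$$\zeta_i=(q-1)\int_0^1\big(tm_i+(1-t)\tilde m_i\big)^{q-2}dt$$
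are positive and nonincreasing in $i$, because $q\le2$. Since $\Delta_0=0$, summation by parts gives
$$\langle\Psi(g)-\Psi(\tilde g),g-\tilde g\rangle=\frac12\sum_i\zeta_i(\Delta_i^2-\Delta_{i-1}^2)\ge0.$$

Consider all pairs $(y,Lg)$ with $y\in F$ and $g\in\mathbb R_+^M$ such that
$$\nu_i:=\langle y,L_i\rangle+\beta-\xi\Psi_i(g)\le0,\qquad g_i\nu_i=0\qquad(1\le i\le M).\tag{4.3}$$
For two such pairs,
$$\langle y-\tilde y,Lg-L\tilde g\rangle=\xi\langle\Psi(g)-\Psi(\tilde g),g-\tilde g\rangle-\langle\nu,\tilde g\rangle-\langle\tilde\nu,g\rangle\ge0.$$
Let $B$ be a maximal monotone extension of this set, and let $A=0$. Since $\langle Tv,L_i\rangle=-\beta$, we have $0\in BTv$. The problem thus belongs to $\mathcal P(p,s)$. Only calls to $Q_\mu$ depend on the $f_i$.

*The resolvent.* Fix $w=(w',w'')\in F$, $0<\mu\le K^{p-1}$ and $k\le M$. Suppose that
$$\langle w',f_i\rangle\le\langle w',f_k\rangle\qquad(i>k).\tag{4.4}$$
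We show that $Q_\mu w$ is determined by $w$, $\mu$ and $f_1,\dots,f_k$.

For $g\ge0$ supported in $\{1,\dots,k\}$, put
$$d=(d',d'')=\mu^{q-1}J_q^{F^*}(Lg),\qquad y=w-d,$$
and define $\nu$ as in (4.3). The map $g\mapsto-\nu$ is continuous, and
$$\langle-\nu,g\rangle\ge\mu^{q-1}\|Lg\|^q-C\|g\|_1$$
with $C$ independent of $g$. A continuous map $Y:\mathbb R_+^k\to\mathbb R^k$ with $\langle Y(g),g\rangle/\|g\|\to\infty$ as $\|g\|\to\infty$ has a point at which $Y(g)\ge0$ and $\langle Y(g),g\rangle=0$ [11, Chapter I]. Hence some such $g$ satisfies (4.3) for $i\le k$. It can be chosen using only $w,\mu,f_1,\dots,f_k$.

It remains to check that $\nu_i\le0$ for $i>k$. If $g=0$, this follows from (4.4). Otherwise put $\sigma=\sum_ig_i$ and $\hat g=\sum_ig_if_i$. Projection onto an $\ell_1$-ball is soft thresholding, and $P_{tU}\hat g=\hat g$ for $t\ge\sigma$. So (4.2), or direct computation if $r=2$, gives
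$$0\le\langle\nabla\Phi_r(\hat g),f_i\rangle\le2\sigma^{r-2}g_i.$$
Now $d'=\mu^{q-1}\|Lg\|^{q-r}\nabla\Phi_r(\hat g)/r$, where $\mu^{q-1}\le K=\eta^{-r}$, $\|Lg\|\ge\sigma/\eta$ and $q\le2\le r$. Therefore $\langle d',f_i\rangle=0$ for $i>k$, and
$$\langle d',f_k\rangle\le\eta^{-q}\sigma^{q-2}g_k.$$
On the other hand, for $i>k$, concavity and $(p-1)(q-1)=1$ give
$$\xi\big(\Psi_i(g)-\Psi_k(g)\big)=\xi\big(\sigma^{q-1}-(\sigma-g_k/2)^{q-1}\big)\ge\eta^{-q}\sigma^{q-2}g_k.$$
Consequently,
$$\nu_i-\nu_k=\langle w',f_i-f_k\rangle+\langle d',f_k\rangle-\xi\big(\Psi_i(g)-\Psi_k(g)\big)\le0.$$
Thus $Lg\in By$. Since $j(w-y)=\mu Lg$, we conclude that $Q_\mu w=y$.

*Choice of the basis.* We may assume that the method makes exactly $N$ calls to the resolvents of $B$. At the $k$th call, with argument $w$, choose $f_k$ to maximize $\langle w',f_k\rangle$ among the signed basis vectors with unused index. Then (4.4) holds for every continuation, so the answer just constructed remains valid. When the method returns $x$, choose the sign of $f_M$ so that $\langle x,f_M\rangle\ge0$.

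Apply the resolvent construction with $w=Tx$, $\mu=1$ and $k=M$. Then
$$e:=\operatorname{res}(x)=\|d\|=\|Lg\|^{q-1}.$$
We have $\langle Tx,L_M\rangle\ge0$ and $\|L_M\|\le2/\eta$. Also $\Psi_M(g)\le(\sum_ig_i)^{q-1}\le\eta^{q-1}e$. So $\nu_M\le0$ gives
$$\beta\le\langle d,L_M\rangle+\xi\Psi_M(g)\le\frac{2e}\eta+\frac{2(p-1)e}\eta=\frac{2pe}\eta.$$
This is the stated bound. ∎

**Theorem 4.4.** *Let $p\ge2$, $s\in[1,2]$, $N\ge1$ and $K\in[1,\infty]$, and put*
$$e(N,K)=N^{-1/p}\min\{N,K\}^{-(1-1/s)}.$$
*There are constants $c,C>0$, depending only on $p$ and $s$, such that:*

1. *$\mathcal M(N,K)\le C\,e(N,K)$.*
2. *If $K\ge N$, or $s<q$, or $p=2$, then $\mathcal M(N,K)\ge c\,e(N,K)$.*
3. *If $s=q$, then $\mathcal M(N,K)\ge c\,e(N,K)/(\log(N+1))^{1/q}$.*

*In the cases of (2), Algorithm 1 with $K_n=\min\{n,K\}$ has the optimal order on $\mathcal P(p,s)$.*

*Proof.* Run Algorithm 1 with $u=0$, $\tau_0=1$ and $K_n=\min\{n,K\}$. Then $\|\Pi_\Omega u\|\le1$. Each iteration calls $Q_{\mu_n}$ and $T^*$ once, and each trial step calls $R_{\lambda_n}$ and $T$ once. By Lemma 3.2, $n$ iterations use at most $C_1n$ calls, where $C_1=C_1(p,s)$.

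If $N\ge C_1$, then (3.15) with $n=\lfloor N/C_1\rfloor$ proves (1). If $N<C_1$, return $0$. Here $\|R_10\|\le1$ by (2.5), and $\|Q_10\|\le\|Tv\|\le1$ by monotonicity of $B$. So (1) holds after enlarging $C$.

If $K\ge N$ or $s=1$, the lower bounds follow from Proposition 4.2. In the other cases use Proposition 4.3. The factor $\Lambda$ is bounded independently of $N$ when $s<q$, and it equals $1$ when $p=s=2$. These two cases include every $s>1$ when $p=2$. If $s=q$, then $\Lambda=O((\log(N+1))^{1/q})$. ∎

**Remark 4.5.** The spaces and problems in the lower bounds depend on $N$. There is therefore no conflict with the little-$o$ statement in Theorem 3.6, which concerns a fixed problem. Theorem 4.4 does not assert optimality for each individual pair of spaces.

## 5 Conclusions

Algorithm 1 converges strongly on every problem covered by the weak-convergence theorem of Promkam et al. [25], and under weaker assumptions on both spaces. Its residual bound $o(n^{-1/p}K_n^{-(1-1/s)})$ has two factors. Convexity of $E$ gives the first. Smoothness of $F$ gives the second, which improves the order when the resolvent parameters grow.

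Over the class $\mathcal P(p,s)$, these exponents are optimal for deterministic methods with unrestricted parameters. They are optimal under every parameter bound when $s<q$ or $p=2$. For $p>2$ and $K<N$, our bounds differ by a logarithmic factor at $s=q$, and we have not determined the optimal rate for $q<s\le2$.
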